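\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Adj}{\mathrm{Adj}}
\newcommand{\Deg}{\mathrm{Deg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Network Effect on Heavy Tails in Decentralized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On least squares problems, decentralized stochastic gradient descent (DE-SGD) has a stationary law with power-law tails. G\"urb\"uzbalaban, Hu, \c{S}im\c{s}ekli, Yuan and Zhu characterized its tail-index implicitly, and studied the effect of communication through a lower bound on that index. We determine this effect for the tail-index itself. For the mixing matrix $I-\delta L$, we expand the tail-index as $\delta\to0$ in every dimension, for all batch-sizes, and for data whose law may vary between nodes. Let $\alpha_0$ be the tail-index of disconnected SGD, and suppose that the nodes are identical. If $\alpha_0>1$, the first-order correction is governed by the minimum or the maximum degree of the network. If $\alpha_0<1$, the correction has the singular order $\delta^{\alpha_0}$, is governed by the top eigenvalue of the adjacency matrix, and always makes the tails heavier. For isotropic data with $\alpha_0>1$, we then prove a non-asymptotic dichotomy. Either every stable mixing matrix makes the tails heavier, or all sufficiently weak mixing makes them lighter, uniformly in the size and shape of the network. For Gaussian data and small stepsizes, the first alternative holds whenever the batch-size is at least three, although the earlier analysis of the lower bound suggests lighter tails there.
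\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) with a constant stepsize can turn light-tailed data into heavy-tailed iterates \cite{GSZ,HM}. On least squares problems the iterates follow a random affine recursion, and the tails come from the mechanism found by Kesten \cite{Kesten}. For a single machine the picture is by now detailed. Damek and Mentemeier \cite{DM} based the theory on the results of Guivarc'h and Le Page \cite{GL}, repaired gaps in \cite{GSZ}, and described how the tail-index depends on the stepsize and the batch-size. Jiao and Keller-Ressel \cite{JK} bounded the tail-index of a diffusion approximation.

Less is known when $N$ nodes on a graph jointly solve
\[
\min_{x\in\R^d}\ \sum_{i=1}^N\tfrac12\,\E(a_i^Tx-y_i)^2
\]
by decentralized SGD (DE-SGD). The closest work is that of G\"urb\"uzbalaban, Hu, \c{S}im\c{s}ekli, Yuan and Zhu \cite{source}. Their Theorem~2 identifies the tail-index $\alpha$ with the root of an equation $h(\alpha)=1$, assuming that a unique root exists. Here $h$ is a growth rate of products of random matrices. Since $h$ is hard to compute, they replace it by a one-step upper bound $\hat h$, whose root $\hat\alpha$ is a lower bound on $\alpha$. Their Theorem~5 and Appendix~E expand $\hat\alpha$ for the mixing matrix $I-\delta L$, where $L$ is the graph Laplacian and all batch-sizes are at least $d$. For identical nodes, their correction is linear in $\delta$ and proportional to the average degree. They conclude that communication makes the tails lighter for small stepsizes or small networks, and heavier for large ones.

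An expansion of a lower bound does not say how $\alpha$ moves. Even for identical nodes that do not communicate, $\hat\alpha$ depends on $N$ and $\alpha$ does not. Recent work on DE-SGD studies the stationary mean and variance \cite{VMD}, or takes heavy-tailed gradient noise as an assumption \cite{ACS}. We know of no earlier result on how $\alpha$ itself changes when the nodes are connected. Our contributions are the following.

\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, expands the true tail-index $\alpha(\delta)$ around the index $\alpha_0$ of disconnected SGD (Dis-SGD). It allows all dimensions and batch-sizes, anisotropic and heterogeneous data, and every stepsize at which Dis-SGD has a negative Lyapunov exponent. For identical nodes it gives
\[
\alpha(\delta)=
\begin{cases}
\alpha_0+\delta\,\min_i(C_1L_{ii})+o(\delta), & \alpha_0>1,\\
\alpha_0-C_2\,\lambda_{\max}(\Adj)\,\delta^{\alpha_0}+o(\delta^{\alpha_0}), & \alpha_0<1,
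\end{cases}
\]
where $\Adj$ is the adjacency matrix, and $C_1\in\R$ and $C_2>0$ do not depend on the graph. The two effects compete at $\alpha_0=1$, which the theorem also covers. It further describes the nodes at which large values occur.
\item For isotropic data with $\alpha_0>1$, Theorem~\ref{thm:global} goes beyond perturbation. One expectation $\tau$, computed at a single node, decides the comparison. If $\tau\le0$, every stable mixing matrix gives strictly heavier tails than Dis-SGD. If $\tau>0$, weak mixing gives strictly lighter tails, and the admissible strength does not depend on the network.
\item Theorem~\ref{thm:gauss} studies the sign of $\tau$ for Gaussian data. In dimension one it is the sign of $2-b$, where $b$ is the batch-size. In every dimension, $\tau<0$ for small stepsizes if $b\ge3$. The two regimes described in \cite{source} therefore do not carry over to the true tail-index.
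\end{itemize}

Singular expansions at weak coupling are known for the top Lyapunov exponent of products of nonnegative matrices; see Derrida and Hilhorst \cite{DH}, Genovese, Giacomin and Greenblatt \cite{GGG}, and Steinsaltz and Tuljapurkar \cite{ST}. We borrow from this literature the idea of rescaling the small coordinates by the coupling strength. For $d=1$, the constant behind our singular term is, up to normalization, the one found by Damek and Matsui \cite{DMa} for triangular recursions.

\section{Decentralized SGD and Preliminaries}

\textbf{The recursion.}
A \emph{mixing matrix} is a symmetric doubly stochastic $N\times N$ matrix $W$ whose positive off-diagonal entries are the edges of a connected graph. We take $N\ge2$, except when we apply a result to a single node, for which $W=1$. In each iteration, node $i$ draws $b_i$ fresh samples $(a_{i,j},y_{i,j})$. With $\cW=W\otimes I_d$, the stacked iterates $x=(x_1,\dots,x_N)\in\R^{Nd}$ obey
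\begin{equation}\label{eq:rec}
x^{(n)}=M^{(n)}x^{(n-1)}+q^{(n)},
\end{equation}
where $(M^{(n)},q^{(n)})$ are independent copies of the pair given by
\[
M=\cW-\eta\,\mathrm{blkdiag}(H_1,\dots,H_N),\qquad
H_i=\frac1{b_i}\sum_{j=1}^{b_i}a_{i,j}a_{i,j}^T,\qquad
q_i=\frac{\eta}{b_i}\sum_{j=1}^{b_i}a_{i,j}y_{i,j}.
\]
All samples are independent, and their law depends only on the node. Throughout, we assume:
\begin{itemize}
\item[\textbf{(A1)}] $a_{i,j}$ has a bounded density, support $\R^d$, and finite moments of all orders.
\item[\textbf{(A2)}] $(a_{i,j},y_{i,j})$ has a density on $\R^{d+1}$, and $y_{i,j}$ has finite moments of all orders.
\end{itemize}
We have added two regularity conditions to those of \cite{source}. Boundedness of the density gives a small moment of $\|M^{-1}\|$. The joint density excludes noiseless labels $y=a^Tx_*$, for which the stationary law is a point mass.

\medskip\noindent\textbf{Growth rates and eigenmeasures.}
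Put $\Pi^{(n)}=M^{(n)}\cdots M^{(1)}$ and
\[
\rho=\lim_n\tfrac1n\E\log\|\Pi^{(n)}\|,\qquad
h(s)=\lim_n\big(\E\|\Pi^{(n)}\|^s\big)^{1/n}=\inf_n\big(\E\|\Pi^{(n)}\|^s\big)^{1/n}.
\]
The function $h$ is finite and log-convex, $h(0)=1$, and $h>0$ by \eqref{eq:hlow} below. We call $W$ \emph{stable} if $\rho<0$. This holds if and only if $h(s)<1$ for some $s>0$. In that case $x^{(n)}$ converges in law to the unique stationary solution $x^{(\infty)}$, which is distributed as $\sum_{n\ge1}M^{(1)}\cdots M^{(n-1)}q^{(n)}$ \cite[Theorem~4.1.4]{BDM}.

For $s>0$, let $\cC_s$ be the space of continuous functions with $f(tx)=|t|^sf(x)$ for all real $t$, equipped with the supremum norm on the unit sphere. All measures on spheres will be finite, nonnegative and invariant under $x\mapsto-x$. The operator $P_sf(x)=\E f(Mx)$ on $\cC_s$ has spectral radius $h(s)$, and it acts on measures by $(\mu P_s)(f)=\mu(P_sf)$.

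An \emph{eigenmeasure} is a probability measure with $\mu P_s=h(s)\mu$. One exists by the usual Krein--Rutman argument. Take $\zeta$ uniform, normalize $\sum_nz^{-n}\zeta P_s^n$, and let $z\downarrow h(s)$. The masses diverge because $\E\|\Pi^{(n)}\|^s\ge h(s)^n$, so every weak limit point is an eigenmeasure.

\medskip\noindent\textbf{The theorem of Guivarc'h and Le Page.}
Consider any recursion \eqref{eq:rec} in which $M$ is invertible, $\|M\|$ and $\|q\|$ have all moments, and $\E\|M^{-1}\|^\epsilon<\infty$ for some $\epsilon>0$. Suppose that the closed semigroup of invertible matrices generated by the support of $M$ has three properties. It preserves no finite union of proper nonzero subspaces. It contains a proximal matrix, that is, one with a simple eigenvalue strictly larger in modulus than all others. It preserves no closed convex cone other than $\{0\}$ and the whole space. In dimension one, suppose also that $\log|M|$ is non-arithmetic. Then \cite[Theorems~A and~C]{GL} give:
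\begin{itemize}
\item[\textbf{(G1)}] For each $s>0$ the eigenmeasure $\mu^s$ is unique, and $h$ is continuously differentiable on $(0,\infty)$.
\item[\textbf{(G2)}] Suppose that $\rho<0$, that $h(\alpha)=1$ with $\alpha>0$, and that $\Pb(Mx+q=x)<1$ for every $x$. Then, for some $C>0$, the measures $t^\alpha\Pb(x^{(\infty)}/t\in\cdot)$ converge as $t\to\infty$ to $C\mu^\alpha\otimes r^{-\alpha-1}dr$ (in polar coordinates) on all continuity sets bounded away from $0$.
\end{itemize}

\section{Heavy Tails of Decentralized SGD}\label{sec:tails}

We first confirm that the root of $h=1$ exists and is the tail-index. The following is a version of \cite[Theorem~2]{source} without the hypothesis on the root. We include a proof because \cite{source} refers to an argument of \cite{GSZ} in which a gap was later found \cite{DM}. As in \cite{DM}, the proof checks the conditions of \cite{GL}.

\begin{theorem}\label{thm:tail}
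Let $N\ge1$, and let $W$ be stable.

(i) There is $\alpha\in(0,\infty)$ such that $h<1$ on $(0,\alpha)$, $h(\alpha)=1$, and $h>1$ on $(\alpha,\infty)$. For $s>0$, we have $\E\|x^{(\infty)}\|^s<\infty$ if and only if $s<\alpha$.

(ii) If $W$ is invertible, then (G1) and (G2) apply. In particular,
\[
\lim_{t\to\infty}t^\alpha\,\Pb(u^Tx^{(\infty)}>t)=g_\alpha(u),\qquad u\in\mathbb S^{Nd-1},
\]
for a positive continuous function $g_\alpha$.
\end{theorem}

We call $\alpha$ the \emph{tail-index}. In case (ii), $\mu^\alpha$ is the limiting law of $x^{(\infty)}/\|x^{(\infty)}\|$ given $\|x^{(\infty)}\|>t$, and we call it the \emph{angular measure}.

\section{Exact Analysis of the Tail-Index}\label{sec:index}

\textbf{4.1 Disconnected SGD.}
When $W=I$, node $i$ runs its own recursion with the matrix $A_i=I_d-\eta H_i$. From now on we assume that each of these recursions is stable. Let $h_i$, $\nu_i^s$ and $\alpha_i$ be its growth rate, eigenmeasures and tail-index, as given by Theorem~\ref{thm:tail} with $N=1$. The tail-index of Dis-SGD and the set of \emph{critical nodes} are
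\[
\alpha_0=\min_i\alpha_i,\qquad \cI=\{i:\alpha_i=\alpha_0\}.
\]
Write $\nu_i=\nu_i^{\alpha_0}$ and $\gamma=\min(\alpha_0,1)$. Let $\psi(z)=\alpha_0|z|^{\alpha_0-1}\operatorname{sign}(z)$ if $\alpha_0\ge1$, and let $\psi=0$ if $\alpha_0<1$. For $i\in\cI$, define
\begin{align*}
r_i&=h_i'(\alpha_0)\iint|\ip uv|^{\alpha_0}\,\nu_i(du)\,\nu_i(dv)>0,\\
c_i&=\iint\E\big[\psi(\ip u{A_iv})\big]\,\ip uv\,\nu_i(du)\,\nu_i(dv).
\end{align*}
The number $c_i$ measures the effect of lowering the weight that node $i$ gives to itself. The effect of receiving a large iterate from node $j$ is described by
\[
S^{(n)}_{ij}=\sum_{l=1}^nA_i^{(n)}\cdots A_i^{(l+1)}\,A_j^{(l-1)}\cdots A_j^{(1)}.
\]
For distinct $i,j\in\cI$, put $\Gamma_{ij}=0$ if $\alpha_0>1$. If $\alpha_0\le1$, put
\[
\Gamma_{ij}=\lim_{n\to\infty}\frac{\Gamma^{(n)}_{ij}}n,\qquad
\Gamma^{(n)}_{ij}=\iint\E|\ip u{S^{(n)}_{ij}v}|^{\alpha_0}\,\nu_i(du)\,\nu_j(dv).
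\]
Lemma~\ref{lem:gamma} shows that this limit exists and that $\Gamma_{ij}=\Gamma_{ji}\in(0,\infty)$. None of these constants involves the network.

\medskip\noindent\textbf{4.2 Decentralized SGD versus Disconnected SGD: weak communication.}
Let $L$ be the Laplacian of a connected graph with edge weights $w_{ij}=w_{ji}\ge0$, so that $L_{ij}=-w_{ij}$ for $i\ne j$ and $L_{ii}=\sum_{j\ne i}w_{ij}$. Define symmetric matrices $R$ and $K$, indexed by $\cI$, by
\[
R=\mathrm{diag}(r_i),\qquad K_{ii}=-c_iL_{ii},\qquad K_{ij}=\Gamma_{ij}w_{ij}^{\alpha_0}\quad(i\ne j).
\]

\begin{theorem}\label{thm:main}
For all small $\delta>0$, the matrix $W=I-\delta L$ is invertible and stable. As $\delta\to0$, its tail-index satisfies
\[
\alpha(\delta)=\alpha_0-\Lambda\,\delta^{\gamma}+o(\delta^\gamma),
\qquad \Lambda=\lambda_{\max}\big(R^{-1/2}KR^{-1/2}\big).
\]
Every weak limit point of its angular measure has the form $\sum_{i\in\cI}m_i\bar\nu_i$. Here $\bar\nu_i$ is the copy of $\nu_i$ on the vectors whose only nonzero block is the $i$-th, and $m$ is a probability vector with $Km=\Lambda Rm$.
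\end{theorem}

We call the nodes \emph{identical} if they share the batch-size $b$ and the law of the features. Then all nodes are critical, and we drop the subscripts of $r_i$, $c_i$ and $\Gamma_{ij}$.

\begin{corollary}\label{cor:identical}
Let the nodes be identical, and let the graph be unweighted, with adjacency matrix $\Adj$ and degree matrix $\Deg$. Then
\[
\alpha(\delta)=
\begin{cases}
\alpha_0+r^{-1}\min_i(cL_{ii})\,\delta+o(\delta), & \alpha_0>1,\\[2pt]
1-r^{-1}\lambda_{\max}(\Gamma\,\Adj-c\,\Deg)\,\delta+o(\delta), & \alpha_0=1,\\[2pt]
\alpha_0-r^{-1}\Gamma\,\lambda_{\max}(\Adj)\,\delta^{\alpha_0}+o(\delta^{\alpha_0}), & \alpha_0<1.
\end{cases}
\]
In all three cases $\Lambda$ has the sign of $\Gamma-c$, whatever the graph and its size. If $\alpha_0<1$, then $m$ is the Perron vector of $\Adj$. If $\alpha_0>1$, then $m$ is carried by the nodes of minimum degree when $c>0$, and by those of maximum degree when $c<0$.
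\end{corollary}

The network thus sets the size of the leading correction, but not its sign. For example, a star has average degree below $2$. The relevant quantity for it is $1$ if $\alpha_0>1$ and $c>0$, it is $N-1$ if $\alpha_0>1$ and $c<0$, and it is $\sqrt{N-1}$ if $\alpha_0<1$. In the last case $\alpha(\delta)$ has slope $-\infty$ at $0$, so no expansion linear in $\delta$ can hold.

\medskip\noindent\textbf{4.3 Decentralized SGD versus Disconnected SGD: general mixing matrices.}
We call the model \emph{isotropic} if the nodes are identical, and either $d=1$ or the law of the features is rotation invariant. This includes the setting of \cite[Theorem~5]{source}. Let $Z=A_1e_1$, where $e_1$ is the first basis vector, and let $Z_1$ be the first coordinate of $Z$. Then $h_i(s)=\E\|Z\|^s$ and $\nu_i^s$ is uniform \cite{GSZ,DM}. For $\alpha_0>1$, the constant in Corollary~\ref{cor:identical} becomes
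\[
\frac cr=\frac{\alpha_0\,\tau}{\E\big[\|Z\|^{\alpha_0}\log\|Z\|\big]},
\qquad\text{where}\quad \tau=\E\big[\|Z\|^{\alpha_0-2}Z_1\big].
\]
Indeed, $\int|\ip uz|^{\alpha_0}\nu_i(du)$ is a multiple of $\|z\|^{\alpha_0}$, and $\int\psi(\ip uz)\,u\,\nu_i(du)$ is its gradient. The sign of $\tau$ also decides the comparison away from the limit $\delta\to0$.

\begin{theorem}\label{thm:global}
Let the model be isotropic, with $\alpha_0>1$.

(i) If $\tau\le0$, then $\alpha<\alpha_0$ for every $N\ge2$ and every stable mixing matrix.

(ii) If $\tau>0$, there is $\epsilon_0>0$, depending only on the law of $A_1$, with the following property. For every $N\ge2$, every mixing matrix with $\min_iW_{ii}\ge1-\epsilon_0$ is stable and has $\alpha>\alpha_0$.
\end{theorem}

Centralized SGD is a single node with batch-size $Nb$. In the setting of Theorem~\ref{thm:global}, its tail-index exceeds $\alpha_0$ by the strict Jensen inequality. So DE-SGD has heavier tails than centralized SGD throughout case (i). By Theorem~\ref{thm:main}, the same holds in case (ii) for small $\delta$. Unlike in \cite[Corollary~7]{source}, neither $\eta$ nor $N$ has to be large.

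\medskip\noindent\textbf{4.4 Gaussian data.}
Let $a_{i,j}\sim\mathcal N(0,\sigma^2I_d)$ and $b_i=b$. A computation of $\E\|Z\|^2$ shows that $\alpha_0\ge2$ if and only if $\eta\sigma^2\le2b/(b+d+1)$.

\begin{theorem}\label{thm:gauss}
In this model, suppose that $\alpha_0>1$.

(i) If $d=1$, then $\tau>0$ for $b=1$, $\tau=0$ for $b=2$, and $\tau<0$ for $b\ge3$. If $d\ge2$ and $b\le2$, then $\tau>0$.

(ii) Let $b\ge3$. If $b\ge d+1$ and $\alpha_0\ge2$, then $\tau\le0$. If $b\le d+1$ and $\alpha_0\le2$, then $\tau\ge0$. Both inequalities are strict unless $b=d+1$ and $\alpha_0=2$.

(iii) Let $\omega\approx3.59$ solve $\omega\log\omega=\omega+1$. For fixed $b$, $d$ and $\sigma$,
\[
\lim_{\eta\to0}\tau=\frac{(1+\omega)^{1-b/2}-1}{\omega},
\]
which is negative exactly when $b\ge3$.
\end{theorem}

For $d=1$ and $\alpha_0>1$, the direction of the effect therefore depends on neither the stepsize nor the network. Weak communication gives lighter tails if $b=1$, and every stable mixing matrix gives heavier tails if $b\ge2$.

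For $3\le b\le d$, there are at least three regimes. At small stepsizes, every stable mixing matrix gives heavier tails than Dis-SGD. At the larger stepsizes where $1<\alpha_0\le2$, weak communication gives lighter tails. At the still larger ones where $\alpha_0<1$, it gives heavier tails again. The first regime has $\alpha_0>2$, so it is invisible to the estimator used in \cite{source}, which targets $\min(\alpha,2)$.

\section{Conclusion}

We expanded the true tail-index of DE-SGD at weak communication, and for isotropic data we proved comparisons with Dis-SGD that hold uniformly over networks. Some questions remain open. The error term in Theorem~\ref{thm:main} is for a fixed graph, and we do not identify the next term when $\Lambda=0$. For $d\ge2$ and $b\ge3$, Theorem~\ref{thm:gauss} does not give the sign of $\tau$ at every stepsize; in the remaining range one has to evaluate a two-dimensional integral.

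\appendix
\section{Technical Proofs}

The letter $C$ denotes positive constants that may change from line to line. We often use that a nonconstant polynomial of a random vector with a density has no atoms.

\subsection{Proof of Results in Section~\ref{sec:tails}}

\subsubsection{Proof of Theorem~\ref{thm:tail}}

(i) Fix a unit vector $v$ supported in the first block. By (A1), $\cW-12vv^T$ lies in the support of $M$. Since $\|\cW\|=1$, the event $\Omega_0=\{\|M+12vv^T\|\le2\}$ has positive probability. On $\Omega_0$, every $x$ with $\|x\|\le2|\ip vx|$ satisfies
\[
|\ip v{Mx}|\ge8|\ip vx|,\qquad \|Mx\|\le16|\ip vx|\le2|\ip v{Mx}|.
\]
Iterating, we obtain for every $W$, stable or not,
\begin{equation}\label{eq:hlow}
h(s)\ge\Pb(\Omega_0)\,8^s.
\end{equation}
Stability and log-convexity now give $\alpha$ and the sign of $h-1$.

If $s<\alpha$, the series for $x^{(\infty)}$ converges in $L^s$. Conversely, suppose $\E\|x^{(\infty)}\|^s<\infty$, and let $X,X'$ be independent copies of $x^{(\infty)}$, independent of the recursion. Then $\Pi^{(n)}(X-X')$ tends to $0$ almost surely. It is a difference of two stationary sequences, so by uniform integrability it tends to $0$ in $L^s$. By (A2), $\ip u{Mx+q}$ has no atoms for any $x$ and any $u\ne0$. Hence $\ip u{X-X'}$ has none, and by compactness $\E\|G(X-X')\|^s\ge\|G\|^s/C$ for all matrices $G$. Thus $\E\|\Pi^{(n)}\|^s\to0$, so $h(s)<1$.

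(ii) We have just seen that there is no fixed point. If $Nd=1$, then $M$ has no atoms, so $\log|M|$ is non-arithmetic. We check the other conditions.

\emph{Inverse moment.} The determinant of $M$ is a polynomial in the $p=d\sum_ib_i$ coordinates of the features. It is nonzero at the origin, since $W$ is invertible. If it has degree $k\ge1$, then after a rotation its coefficient of the $k$-th power of the first variable is a nonzero constant. So $\{|\det M|<t\}$ meets each line in that direction in a set of length at most $Ct^{1/k}$. Splitting according to whether the feature vector has norm above $T\ge1$, we get from (A1)
\[
\Pb(|\det M|<t)\le C/T+CT^{p-1}t^{1/k}.
\]
Taking $T=t^{-1/(kp)}$ shows that $|\det M|$ has a finite negative moment, which is trivial if $k=0$. Now use $\|M^{-1}\|\le\|M\|^{Nd-1}/|\det M|$ and H\"older's inequality.

\emph{Irreducibility.} If $x_i\ne0$ and $u_i\ne0$ for some $i$, then $\ip u{Mx}$ is a nonconstant polynomial in the features, so it is almost surely nonzero. In particular, nonzero blocks stay nonzero. Let $x_i\ne0$, let $j$ be a neighbor of $i$, and put $x'=M^{(1)}x$. The same observation gives $(\cW x')_j\ne0$ almost surely. Either $x'_j\ne0$, or $(M^{(2)}x')_j=(\cW x')_j$. In both cases block $j$ is nonzero after two steps. By connectivity,
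\begin{equation}\label{eq:irr}
\ip u{\Pi^{(2N)}x}\ne0\quad\text{almost surely, for all }u,x\ne0.
\end{equation}
This excludes invariant finite unions of proper nonzero subspaces.

\emph{Proximality and cones.} On $\Omega_0$, Weyl's inequality shows that $M$ has one eigenvalue at most $-10$ and all others in $[-2,2]$. So the support contains an invertible proximal matrix $G$ with a negative dominant eigenvalue. Let $v_G$ be the corresponding unit eigenvector. By irreducibility, a nontrivial invariant closed convex cone spans the space and contains no line. It therefore contains some $x$ with $\ip{v_G}x\ne0$. But $G^nx/\|G^nx\|$ accumulates at both $v_G$ and $-v_G$, a contradiction.

By (G2), the stated limit exists and is a positive multiple of $\int|\ip ux|^\alpha\mu^\alpha(dx)$. This function of $u$ is continuous. It is positive by \eqref{eq:irr}, because $\mu^\alpha=\mu^\alpha P_\alpha^{2N}$. \hfill$\Box$

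\subsection{Proof of Results in Section~\ref{sec:index}}

\subsubsection{Proof of Theorem~\ref{thm:main}}

For $v\in\R^d$, define
\[
\varphi_i^s(v)=\int|\ip uv|^s\,\nu_i^s(du),\qquad \varphi_i=\varphi_i^{\alpha_0},\qquad \Pi_i^{(n)}=A_i^{(n)}\cdots A_i^{(1)}.
\]
Since $A_i$ is symmetric, the eigenmeasure equation gives
\begin{equation}\label{eq:eig}
\E\varphi_i^s(A_iv)=h_i(s)\,\varphi_i^s(v).
\end{equation}
For $u,v\ne0$ we have $\ip u{A_iv}\ne0$ almost surely, so \eqref{eq:eig} shows that $\varphi_i^s(v)>0$. By uniqueness and compactness, $\nu_i^s$ is weakly continuous in $s$. Hence $\varphi_i^s(v)$ is jointly continuous, and locally uniformly in $s>0$,
\begin{equation}\label{eq:comp}
\|v\|^s/C\le\varphi_i^s(v)\le\|v\|^s,\qquad \E\|\Pi_i^{(n)}\|^s\le C\,h_i(s)^n.
\end{equation}
For $s\le1$, the function $\varphi_i^s$ is subadditive. We also use the elementary bound
\begin{equation}\label{eq:holder}
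\big||a+\delta a'|^s-|a|^s\big|\le\max(s,1)\,\delta^{\min(s,1)}(|a|+|a'|)^s,\qquad a,a'\in\R,\ \ 0<\delta\le1.
\end{equation}

The proof rests on two lemmas. For scalar recursions, a result like the first one is part of \cite[Theorem~3.4]{DMa}. The proof there divides by the diagonal entries, so we need a different argument for matrices.

\begin{lemma}\label{lem:gamma}
Let $\alpha_0\le1$, and let $i,j\in\cI$ be distinct. Then the limit $\Gamma_{ij}$ exists, and $\Gamma_{ij}=\Gamma_{ji}\in(0,\infty)$.
\end{lemma}

\begin{proof}
Write $s=\alpha_0$ and drop the subscripts $ij$, so that $\Gamma^{(n)}=\int\E\varphi_i(S^{(n)}v)\,\nu_j(dv)$. We have
\begin{equation}\label{eq:split}
S^{(n+k)}=A_i^{(n+k)}\cdots A_i^{(n+1)}S^{(n)}+\tilde S^{(k)}\Pi_j^{(n)},
\end{equation}
where $\tilde S^{(k)}$ is $S^{(k)}$ shifted by $n$ time steps. Under the functional $G\mapsto\int\E\varphi_i(Gv)\nu_j(dv)$, the two terms give $\Gamma^{(n)}$ and $\Gamma^{(k)}$, because $h_i(s)=h_j(s)=1$. So $\Gamma^{(n)}$ is subadditive, and the limit exists and is finite. Transposing and reversing time shows that $(S_{ij}^{(n)})^T$ has the law of $S_{ji}^{(n)}$, which proves symmetry.

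Let $T_1,\dots,T_{n+k}$ be the summands of $S^{(n+k)}$. For $l<l'$, the products $T_l$ and $T_{l'}$ share the left factor $A_i^{(n+k)}\cdots A_i^{(l'+1)}$ and the right factor $\Pi_j^{(l-1)}$. Their middle factors are $A_i^{(l')}\cdots A_i^{(l+1)}$ and $A_j^{(l'-1)}\cdots A_j^{(l)}$. These four matrices are independent, so \eqref{eq:comp} gives
\[
\E\big[\|T_l\|^{s/2}\|T_{l'}\|^{s/2}\big]\le C\big(h_i(s/2)h_j(s/2)\big)^{l'-l}.
\]
Since $h_i(s/2)h_j(s/2)<1$, the sum over $l\le n<l'$ is bounded uniformly in $n$ and $k$. Apply the inequality $|a+a'|^s\ge|a|^s+|a'|^s-2|aa'|^{s/2}$ to the two terms of \eqref{eq:split}, and use subadditivity of $t\mapsto t^{s/2}$. This gives $\Gamma^{(n+k)}\ge\Gamma^{(n)}+\Gamma^{(k)}-C$, and hence $\Gamma^{(n)}\le n\Gamma+C$.

Suppose that $\Gamma=0$, so that $\Gamma^{(n)}$ is bounded. For a matrix $G$ and a unit vector $u$, we have $\int\|Gv\|^s\nu_j(dv)\ge\varphi_j(G^Tu)$. By \eqref{eq:comp}, it follows that $C_0=\sup_n\E\|S^{(n)}\|^s$ is finite. Put
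\[
F_n(z,v)=\E\varphi_i\big(\Pi_i^{(n)}z+S^{(n)}v\big),\qquad f_n(v)=\inf_{z\in\R^d}F_n(z,v).
\]
By subadditivity, $|F_n(z,v)-F_n(z,v')|\le C_0\|v-v'\|^s$. Also $F_n(z,0)=\varphi_i(z)$. Hence $f_n\in\cC_s$, $0\le f_n(v)\le C_0\|v\|^s$, and
\[
F_n(z,v)\ge\max\big\{f_n(v),\ \varphi_i(z)-C_0\|v\|^s\big\}\ge f_n(v)+\big(\varphi_i(z)-2C_0\|v\|^s\big)_+.
\]
Conditioning on the first step gives $F_{n+1}(z,v)=\E F_n(A_iz+v,A_jv)$. So for unit vectors $v$,
\[
f_{n+1}(v)\ge\E f_n(A_jv)+\epsilon,\qquad
\epsilon=\inf_{z\in\R^d,\ \|v\|=1}\E\big(\varphi_i(A_iz+v)-2C_0\|A_jv\|^s\big)_+.
\]
The last expectation is continuous in $(z,v)$ and is at least $\varphi_i(z)-C$, so the infimum is attained. It is positive at every $(z,v)$, because $A_iz+v\ne0$ almost surely, $A_j$ is independent of $A_i$, and $0$ lies in the support of $A_jv$ by (A1). Thus $\epsilon>0$. Integration gives $\nu_j(f_{n+1})\ge\nu_j(f_n)+\epsilon$ for every $n$, which contradicts $\nu_j(f_n)\le C_0$.
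\end{proof}

Write $P_{\delta,s}$ for the operator $P_s$ associated with $W=I-\delta L$. The second lemma reduces an equation between measures to a linear system on $\cI$.

\begin{lemma}\label{lem:reduce}
Let $\delta\to0$ along a sequence, and let $s=s_\delta=\alpha_0-(\lambda+o(1))\delta^\gamma$ with $\lambda\in\R$. Suppose that measures $\mu_\delta$ and $\zeta_\delta$ on $\mathbb S^{Nd-1}$ converge weakly to $\mu$ and $\zeta$, and that
\begin{equation}\label{eq:source}
\mu_\delta=\mu_\delta P_{\delta,s}+\delta^\gamma\zeta_\delta.
\end{equation}
Then $\mu=\sum_{i\in\cI}m_i\bar\nu_i$ with $m_i\ge0$, and
\[
(\lambda R-K)m=p,\qquad\text{where}\quad p_i=\int\varphi_i(x_i)\,\zeta(dx)\quad(i\in\cI).
\]
\end{lemma}

\begin{proof}
Write $P=P_{\delta,s}$. Since $(s-\alpha_0)\log\delta\to0$, we have $\delta^{s-\alpha_0}\to1$ and $\delta^{\min(s,1)-\gamma}\to1$. We identify homogeneous functions with their restrictions to the sphere. By dominated convergence, if continuous functions $f_\delta$ tend to $f$ uniformly, then $Pf_\delta\to P_{0,\alpha_0}f$ uniformly. Below, $C$ does not depend on the parameters $n$ and $t$.

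\emph{Step 1: only one block is much larger than $\delta$.}
Put $\theta=\gamma/3$. For $i\ne j$, let $f(x)=\varphi_i^\theta(x_i)\,\varphi_j^{s-\theta}(x_j)$, which lies in $\cC_s$. Independence of the nodes gives
\[
P_{0,s}f=h_i(\theta)\,h_j(s-\theta)\,f,
\]
and the factor tends to $h_i(\theta)h_j(\alpha_0-\theta)<1$. For small $\delta$ we have $\min(s-\theta,1)\ge\theta$, so \eqref{eq:holder} gives $\|Pf-P_{0,s}f\|_\infty\le C\delta^\theta$. Testing \eqref{eq:source} against $f$, we find
\begin{equation}\label{eq:overlap}
\int\|x_i\|^\theta\|x_j\|^{s-\theta}\,\mu_\delta(dx)\le C\delta^\theta.
\end{equation}
Hence $\mu$ is carried by the vectors with a single nonzero block. In the limit, \eqref{eq:source} gives $\mu=\mu P_{0,\alpha_0}$. So the part of $\mu$ in block $j$ is fixed by the operator of node $j$. Testing against $\varphi_j$ shows that this part vanishes if $j\notin\cI$, and we then put $m_j=0$. If $j\in\cI$, it equals $m_j\bar\nu_j$ for some $m_j\ge0$, by (G1).

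For $t\ge1$, let
\[
B_j=\{x\in\mathbb S^{Nd-1}:\ \|x_l\|\le t\delta\text{ for all }l\ne j\}.
\]
A unit vector outside $\bigcup_jB_j$ has one block of norm at least $N^{-1/2}$ and another of norm above $t\delta$. By \eqref{eq:overlap},
\begin{equation}\label{eq:outside}
\mu_\delta\Big(\mathbb S^{Nd-1}\setminus\bigcup_jB_j\Big)\le Ct^{-\theta}.
\end{equation}
The set $\{\|x_j\|^2>1/2\}$ is a continuity set of $\mu$. For small $\delta$, it contains $B_j$ and misses the other $B_l$. So for every $g\in\cC_{\alpha_0}$ on $\R^d$,
\begin{equation}\label{eq:inside}
\limsup_{\delta}\Big|\int_{B_j}g(x_j)\,\mu_\delta(dx)-m_j\nu_j(g)\Big|\le Ct^{-\theta}\|g\|_\infty.
\end{equation}

\emph{Step 2: the balance over $n$ iterations.}
Fix $i\in\cI$ and $n\ge1$. Put
\[
f_\delta(x)=\varphi_i^s(x_i),\qquad \Phi_\delta=\delta^{-\gamma}\big(P^nf_\delta-h_i(s)^nf_\delta\big).
\]
Iterating \eqref{eq:source} gives
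\[
\mu_\delta(\Phi_\delta)=\delta^{-\gamma}\big(1-h_i(s)^n\big)\mu_\delta(f_\delta)-\sum_{l=0}^{n-1}\zeta_\delta(P^lf_\delta).
\]
Here $\delta^{-\gamma}(1-h_i(s)^n)\to n\lambda h_i'(\alpha_0)$, and $P^lf_\delta\to\varphi_i(x_i)$ uniformly. Therefore
\begin{equation}\label{eq:balance}
\mu_\delta(\Phi_\delta)\to n(\lambda r_im_i-p_i).
\end{equation}
By \eqref{eq:holder}, $\|Pf_\delta-h_i(s)f_\delta\|_\infty\le C\delta^\gamma$. Moreover $\|P^l\|\to\|P_{0,\alpha_0}^l\|$, which is bounded in $l$ by \eqref{eq:comp}, since $h_j(\alpha_0)\le1$ for all $j$. A telescoping sum now gives
\begin{equation}\label{eq:Phibound}
\limsup_\delta\|\Phi_\delta\|_\infty\le Cn.
\end{equation}

\emph{Step 3: the function $\Phi_\delta$ on the sets $B_j$.}
We have $M=\mathrm{blkdiag}(A_1,\dots,A_N)-\delta L\otimes I_d$. Expanding the product gives
\[
(\Pi^{(n)}x)_i=\Pi_i^{(n)}x_i+\delta\,\Delta_\delta(x),\qquad
\Delta_\delta(x)=-\sum_jL_{ij}S_{ij}^{(n)}x_j+O(\delta).
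\]
The constant in $O(\delta)$ is a random variable with all moments, which depends on $n$ but not on the unit vector $x$. By \eqref{eq:eig},
\[
\Phi_\delta(x)=\int\E\bigg[\frac{|\ip u{\Pi_i^{(n)}x_i}+\delta\ip u{\Delta_\delta(x)}|^s-|\ip u{\Pi_i^{(n)}x_i}|^s}{\delta^\gamma}\bigg]\nu_i^s(du).
\]
By \eqref{eq:holder}, one integrable random variable dominates the quotient for all $u$, $x$ and small $\delta$.

Consider first $B_i$. Let $x=x(\delta)\in B_i$ with $x_i\to v$, and let $u(\delta)\to u$. Almost surely $\ip u{\Pi_i^{(n)}v}\ne0$, so the quotient tends to $-L_{ii}\psi(\ip u{\Pi_i^{(n)}v})\ip u{S_{ii}^{(n)}v}$. This includes the case $\alpha_0<1$, in which the numerator is $O(\delta)$ and the limit is $0$. By dominated convergence and compactness, $\Phi_\delta(x)-g_i(x_i)\to0$ uniformly on $B_i$, where
\[
g_i(v)=-L_{ii}\int\E\big[\psi(\ip u{\Pi_i^{(n)}v})\,\ip u{S_{ii}^{(n)}v}\big]\,\nu_i(du).
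\]
The $l$-th summand of $S_{ii}^{(n)}$ contributes $\psi(\ip{u'}{A_i^{(l)}v'})\ip{u'}{v'}$ inside the expectation, with $v'=\Pi_i^{(l-1)}v$ and $u'=A_i^{(l+1)}\cdots A_i^{(n)}u$. The function $(u,v)\mapsto\E[\psi(\ip u{A_iv})]\ip uv$ lies in $\cC_{\alpha_0}$ in each variable. Using the invariance of $\nu_i$ in both variables, we get
\[
\nu_i(g_i)=-nc_iL_{ii}.
\]

Now consider $B_j$ with $j\ne i$. There $x_i=\delta z$ with $\|z\|\le t$, and
\[
\Phi_\delta(x)=\delta^{s-\gamma}\,\E\big[\varphi_i^s(\Pi_i^{(n)}z+\Delta_\delta(x))-\varphi_i^s(\Pi_i^{(n)}z)\big].
\]
If $\alpha_0>1$, this tends to $0$ uniformly, and we put $g_j=0$. If $\alpha_0\le1$, then uniformly on $B_j$,
\[
\Phi_\delta(x)=\E\varphi_i\big(\Pi_i^{(n)}z+w_{ij}S_{ij}^{(n)}x_j\big)-\varphi_i(z)+o(1).
\]
In this case we put $g_j(v)=w_{ij}^{\alpha_0}\,\E\varphi_i(S_{ij}^{(n)}v)$. Subadditivity gives
\[
|\Phi_\delta(x)-g_j(x_j)|\le2\varphi_i(z)+o(1)\le2t+o(1).
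\]
In all cases, $\nu_j(g_j)/n\to K_{ij}$ as $n\to\infty$, for every $j\in\cI$. Also, for every $j$, the function $g_j$ is the limit of $\Phi_\delta$ on the unit vectors supported in block $j$. So $\|g_j\|_\infty\le Cn$ by \eqref{eq:Phibound}.

\emph{Step 4: conclusion.}
We combine Step~3 with \eqref{eq:outside}--\eqref{eq:Phibound} and let $\delta\to0$, with $n$ and $t$ fixed. This gives
\[
\Big|n(\lambda r_im_i-p_i)-\sum_{j\in\cI}m_j\nu_j(g_j)\Big|\le C\,(nt^{-\theta}+t).
\]
Divide by $n$, let $n\to\infty$, and then let $t\to\infty$. We obtain $\lambda r_im_i-p_i=(Km)_i$.
\end{proof}

We can now prove Theorem~\ref{thm:main}. Invertibility of $W$ for small $\delta$ is clear.

\emph{Stability.}
Let $F(x)=\sum_i\varphi_i^s(x_i)$. By \eqref{eq:eig}--\eqref{eq:holder}, uniformly for $s$ near $\alpha_0$,
\[
P_{\delta,s}F\le\big(\max_ih_i(s)+C\delta^{\min(s,1)}\big)F.
\]
Take $s=\alpha_0-\lambda_0\delta^\gamma$ with a large constant $\lambda_0$. We have $h_i'(\alpha_0)>0$ for $i\in\cI$ and $h_i(\alpha_0)<1$ otherwise, so the factor is below $1$ for small $\delta$. Since $F$ is comparable to $\|x\|^s$, this gives $h(s)<1$. Hence $W$ is stable, and
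\[
\lambda_\delta:=\frac{\alpha_0-\alpha(\delta)}{\delta^\gamma}\le\lambda_0.
\]

\emph{Lower bound on $\lambda_\delta$.}
Suppose that $\liminf\lambda_\delta<\Lambda$. Choose $\lambda<\Lambda$ such that $\lambda R-K$ is invertible and $\lambda_\delta<\lambda$ along a sequence. Then $s=\alpha_0-\lambda\delta^\gamma$ is below $\alpha(\delta)$, so $h(s)<1$. With $\zeta_0$ the uniform probability measure, the measure
\[
\tilde\mu_\delta=\delta^\gamma\sum_{n\ge0}\zeta_0P_{\delta,s}^n
\]
is therefore finite, and the pair $(\tilde\mu_\delta,\zeta_0)$ solves \eqref{eq:source}. Divide both measures by the sum of their masses, and pass to a weakly convergent subsequence. Lemma~\ref{lem:reduce} gives $m\ge0$ and $t\ge0$ with
\[
t+\sum_im_i=1,\qquad(\lambda R-K)m=t\,p^0,\qquad p^0_i=\int\varphi_i(x_i)\,\zeta_0(dx)>0.
\]
Invertibility forces $t>0$. The off-diagonal entries of $K$ are nonnegative, so by the Perron--Frobenius theorem there is a nonzero $\pi\ge0$ with $K\pi=\Lambda R\pi$. Since $K$ is symmetric,
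\[
0<t\ip\pi{p^0}=(\lambda-\Lambda)\ip{R\pi}m\le0.
\]
This contradiction shows that $\liminf\lambda_\delta\ge\Lambda$. In particular, $\lambda_\delta$ is bounded.

\emph{Identification of the limit.}
Take any sequence along which $\lambda_\delta$ converges, to $\lambda$ say, and along which the angular measures converge. These measures solve \eqref{eq:source} with $s=\alpha(\delta)$ and $\zeta_\delta=0$. By Lemma~\ref{lem:reduce}, their limit is $\sum_im_i\bar\nu_i$ for a probability vector $m$ with $Km=\lambda Rm$. So $\lambda$ is an eigenvalue of $R^{-1/2}KR^{-1/2}$, and $\lambda\le\Lambda$. Hence $\lambda=\Lambda$, and both assertions follow by compactness. \hfill$\Box$

\subsubsection{Proof of Corollary~\ref{cor:identical}}

Here $R=rI$ and $K=\Gamma\,\Adj-c\,\Deg$, where $\Gamma=0$ if $\alpha_0>1$ and $c=0$ if $\alpha_0<1$. The expansions and the statements about $m$ follow from Theorem~\ref{thm:main}, Lemma~\ref{lem:gamma} and the Perron--Frobenius theorem. The top eigenvalue of $\Deg^{-1/2}\Adj\,\Deg^{-1/2}$ is $1$, so that of $\Deg^{-1/2}K\,\Deg^{-1/2}$ is $\Gamma-c$. By Sylvester's law of inertia, $\lambda_{\max}(K)$ has the same sign. \hfill$\Box$

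\subsubsection{Proof of Theorem~\ref{thm:global}}

Put $s=\alpha_0>1$, $J(z)=\|z\|^{s-2}z$ with $J(0)=0$, and
\[
D(z,v)=\|z+v\|^s-\|z\|^s-s\ip{J(z)}v.
\]
This Bregman divergence is convex in $v$, vanishes at $v=0$, and is positive otherwise. Isotropy gives $\E\|A_iz\|^s=\|z\|^s$ and $\E J(A_iz)=\tau J(z)$. For $x\in\R^{Nd}$, define
\[
F(x)=\sum_i\|x_i\|^s,\qquad v_i=\sum_jW_{ij}(x_j-x_i),\qquad Q(x)=\sum_{i,j}W_{ij}D(x_i,x_j-x_i).
\]
Since $W$ is doubly stochastic, $Q(x)=-s\sum_i\ip{J(x_i)}{v_i}$. Since $(Mx)_i=A_ix_i+v_i$, we obtain the identity
\begin{equation}\label{eq:bregman}
P_sF(x)-F(x)=-\tau\,Q(x)+\sum_i\E D(A_ix_i,v_i).
\end{equation}
Call $x$ a consensus vector if its blocks are equal. For every other $x$, connectivity gives $Q(x)>0$ and $v_i\ne0$ for some $i$.

Let $\mu$ be an eigenmeasure of $P_s$. If $x_i\ne0$, then $(Mx)_i$ has no atoms and is independent of the other blocks. So $P_sQ>0$ on the sphere, and $h(s)\mu(Q)=\mu(P_sQ)>0$. Thus $\mu$ gives positive mass to the non-consensus vectors. Moreover,
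\begin{equation}\label{eq:sign}
(h(s)-1)\,\mu(F)=\mu(P_sF-F).
\end{equation}

(i) If $\tau\le0$, then \eqref{eq:bregman} is nonnegative, and it is positive at non-consensus vectors. So $h(\alpha_0)>1$ by \eqref{eq:sign}, and $\alpha<\alpha_0$ by Theorem~\ref{thm:tail}(i).

(ii) The function $D(z,v)$ is comparable to $(\|z\|+\|v\|)^{s-2}\|v\|^2$. To see this, scale so that $\|z\|+\|v\|=1$. Then use Taylor's formula if $\|v\|\le1/4$, and compactness otherwise. For $0<\epsilon\le1$, $t>0$ and $(z,v)\ne(0,0)$, we have
\[
(t\|z\|+\epsilon\|v\|)^{s-2}\epsilon^2\le\max(1,t^{s-2})\,\epsilon^{\min(s,2)}(\|z\|+\|v\|)^{s-2}.
\]
Since $\|A_iz\|$ has the law of $\|Z\|\|z\|$, it follows that
\begin{equation}\label{eq:Dbound}
\E D(A_iz,\epsilon v)\le C\big(1+\E\|Z\|^{s-2}\big)\,\epsilon^{\min(s,2)}D(z,v).
\end{equation}

We check that $\E\|Z\|^{s-2}<\infty$, which is clear for $s\ge2$. The first coordinate of a feature vector has a bounded density. For $d=1$ this is (A1). For $d\ge2$ and a radial density $f(\|a\|)$, it follows from
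\[
\int_0^\infty f\big(\sqrt{t^2+r^2}\big)r^{d-2}\,dr\le\|f\|_\infty+\int_0^\infty f(r)r^{d-1}\,dr<\infty.
\]
For $t\le1/2$, the event $\{|Z_1|<t\}$ confines the $b$ first coordinates to a spherical shell of volume $O(t)$. So $\Pb(\|Z\|<t)\le Ct$, which suffices because $s-2>-1$.

Let $\epsilon=\max_i(1-W_{ii})\in(0,1]$. Then $v_i=\sum_{j\ne i}(W_{ij}/\epsilon)\,\epsilon(x_j-x_i)$, and the weights $W_{ij}/\epsilon$ sum to at most $1$. By convexity and \eqref{eq:Dbound},
\[
\sum_i\E D(A_ix_i,v_i)\le C_*\,\epsilon^{\min(s,2)-1}Q(x),
\]
where $C_*$ depends only on the law of $A_1$. Choose $\epsilon_0$ with $C_*\epsilon_0^{\min(s,2)-1}\le\tau/2$. For $\epsilon\le\epsilon_0$, identity \eqref{eq:bregman} gives $P_sF-F\le-\tau Q/2$. So $h(\alpha_0)<1$ by \eqref{eq:sign}. Hence $W$ is stable and $\alpha>\alpha_0$. \hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:gauss}}

Put $s=\alpha_0$, $\xi=\eta\sigma^2/b$ and $V=\|Z\|^2$. Conditioning on the first coordinates of the features gives the representation (compare \cite{GSZ})
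\[
Z_1=1-U,\qquad V=(1-U)^2+UY=1+U(U+Y-2),
\]
where $U\sim\xi\chi^2_b$ and $Y\sim\xi\chi^2_{d-1}$ are independent, and $Y=0$ if $d=1$. We have $\E V^{s/2}=1$ and $\tau=\E[V^{s/2-1}Z_1]$.

For $\theta>-1$, define the positive function
\[
G_\theta(V)=\int_0^1t^\theta(1-t+tV)^{s/2-1}\,dt.
\]
Integration by parts in $t$ gives
\begin{equation}\label{eq:ode}
(V-1)G_\theta'(V)+(\theta+1)G_\theta(V)=V^{s/2-1}.
\end{equation}
Also $(V-1)G_0(V)=\frac2s(V^{s/2}-1)$, so
\begin{equation}\label{eq:zero}
\E[(V-1)G_0(V)]=0.
\end{equation}

The classical integration by parts formulas for gamma laws read
\[
\E[U\partial_Uf]=\E\Big[\Big(\frac U{2\xi}-\frac b2\Big)f\Big],\qquad
\E[Y\partial_Yf]=\E\Big[\Big(\frac Y{2\xi}-\frac{d-1}2\Big)f\Big].
\]
We apply the first to $f=(U-2)G_\theta(V)$ and the second to $f=UG_\theta(V)$. This is legitimate. Near $V=0$, the function $G_\theta$ is bounded and $G_\theta'=O(V^{-1/2})$, while $U\partial_UV$ and $Y\partial_YV$ are $O(V^{1/2})$. Elsewhere, all terms grow at most polynomially. Add the two identities, and note that
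\[
(U-2)\,U\partial_UV+U\,Y\partial_YV=-2Z_1(V-1).
\]
After substituting $U=1-Z_1$, we get
\[
\E\Big[Z_1\Big(2(V-1)G_\theta'+\frac{b+d+1}2G_\theta\Big)\Big]
=\E\Big[\Big(\frac{d+1-b}2-\frac{V-1}{2\xi}\Big)G_\theta\Big].
\]
With $\beta=(b+d-3)/4$ and \eqref{eq:ode}, this becomes
\begin{equation}\label{eq:stein}
2\tau+2(\beta-\theta)\,\E[Z_1G_\theta]=\frac{d+1-b}2\,\E G_\theta-\frac1{2\xi}\,\E[(V-1)G_\theta].
\end{equation}

(i) Take $\theta=0$. By \eqref{eq:zero},
\[
2\tau=\E\Big[G_0(V)\Big(2-b+\frac{b+d-3}2\,U\Big)\Big].
\]
This is positive if $b\le2$ and $d\ge2$. If $d=1$, it equals $(2-b)\,\E[G_0(V)(1-U/2)]$. In that case \eqref{eq:zero} says that $\E[G_0(V)\,U(1-U/2)]=0$, so
\[
2\tau=(2-b)\,\E\big[G_0(V)(1-U/2)^2\big].
\]

(ii) Take $\theta=\beta$, which is positive since $b\ge3$. The ratio $\ell(V)=G_\beta(V)/G_0(V)$ is the mean of $t^\beta$ under the density on $[0,1]$ proportional to $(1-t+tV)^{s/2-1}$. For $V'>V>0$, the quotient $(1-t+tV')/(1-t+tV)$ is strictly increasing in $t$. So $\ell$ is strictly increasing if $s>2$, constant if $s=2$, and strictly decreasing if $s<2$. By \eqref{eq:zero},
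\[
\E[(V-1)G_\beta(V)]=\E\big[(V-1)\,(\ell(V)-\ell(1))\,G_0(V)\big],
\]
which therefore has the sign of $s-2$. Thus \eqref{eq:stein} writes $2\tau$ as the sum of a term with the sign of $d+1-b$ and a term with the sign of $2-s$. This proves (ii).

(iii) Let $\xi\to0$, and put $T=U+Y$. On $\{T\le2\}$ we have $V\le1$. On $\{T>2\}$ we have $1\le V\le(T-1)^2$, with equality on the right only if $Y=0$. For small $\xi$,
\[
\E V=1-2b\xi+b(b+d+1)\xi^2\le1-b\xi.
\]
So the nodes are stable, $s>2$, and $\E[V^{s/2};T\le2]\le\E V\le1-b\xi$. Hence
\begin{equation}\label{eq:sandwich}
b\xi\le\E[V^{s/2};T>2]\le1.
\end{equation}
Put $\kappa=2\xi s$ and $\Psi_\kappa=\frac\kappa2\log V-T$. Up to a factor depending only on $b$ and $d$, the expectation in \eqref{eq:sandwich} equals
\[
\xi^{-(b+d-1)/2}\iint_{T>2}e^{\Psi_\kappa/(2\xi)}\,U^{b/2-1}Y^{(d-3)/2}\,dU\,dY,
\]
where the variable $Y$ is omitted if $d=1$. On $\{T\ge2\}$, the function $\Psi_\kappa$ is nondecreasing in $\kappa$, and
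\[
\Psi_\omega\le\omega\log(T-1)-T\le\omega\log\omega-\omega-1=0,
\]
with equality only at $(U,Y)=(1+\omega,0)$. Moreover, $\Psi_{\omega+1}\le-T/2$ for large $T$.

Fix $\epsilon\in(0,1)$. If $\kappa\ge\omega+\epsilon$ along a sequence, then $\Psi_\kappa$ is bounded below by a positive constant near $(1+\omega,0)$, and the expectation tends to infinity. If $\kappa\le\omega-\epsilon$ along a sequence, then $\Psi_\kappa\le-T/C$ on $\{T\ge2\}$, and the expectation is exponentially small in $1/\xi$. Both contradict \eqref{eq:sandwich}, so $\kappa\to\omega$. For the same reason, the contribution to \eqref{eq:sandwich} from outside any neighborhood of $(1+\omega,0)$ tends to $0$.

Write $U=\xi X$ and $Y=\xi X'$, with $X$ and $X'$ fixed. On $\{T\le2\}$, both $V^{s/2}$ and $V^{s/2-1}Z_1$ are at most $1$ in modulus, and both tend to $e^{-\omega X/2}$. So their expectations over $\{T\le2\}$ tend to
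\[
p_*=\E e^{-\omega X/2}=(1+\omega)^{-b/2}.
\]
The probability measure $V^{s/2}\,d\Pb$ therefore gives $\{T>2\}$ a mass tending to $1-p_*$, and this mass concentrates at $(1+\omega,0)$. On $\{T>2\}$, the function $Z_1/V$ is continuous and at most $1$ in modulus, and it equals $-1/\omega$ at that point. Hence
\[
\tau\to p_*-\frac{1-p_*}\omega=\frac{(1+\omega)^{1-b/2}-1}{\omega}.
\]
This proves (iii). \hfill$\Box$

\end{document}
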